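\documentclass[a4paper,reqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed,mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lvert#1\rvert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\fopt}{f_{\rm opt}}
\newcommand{\xopt}{x_{\rm opt}}
\newcommand{\Qd}{Q_{\rm det}}
\newcommand{\Qr}{Q_{\rm rand}}
\DeclareMathOperator*{\amin}{argmin}

\title{The Evaluation Complexity of Convex Finite Max Problems\\
and the Derivative-Free CoMirror Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

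\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the minimization of a convex function $f=\max\{f_1,\dots,f_N\}$
over the unit ball of $\RR^m$. Each piece $f_i$ is $\C^2$ and $1$-Lipschitz,
has a $K$-Lipschitz gradient, and may be nonconvex. A black box returns one
exact value $f_i(x)$ per call. The derivative-free CoMirror algorithm reaches
accuracy $\eps$ with $O((N+m)/\eps^2)$ calls. We study how far this count can
be lowered when $\eps$ is small, $N\ge\eps^{-2}$ and $m\ge\eps^{-6}\ln N$.
For $K\ge\eps^{-3}$ it is optimal up to a constant, even among randomized
methods. For affine pieces, the deterministic complexity is
$N/\eps+m/\eps^2$ up to a factor $O(\sqrt{\ln N})$, and a randomized method
needs only $N/\sqrt{\eps}+m/\eps^2$ calls up to logarithmic factors.
\end{abstract}

\section{Introduction}

This paper is concerned with the number of function values needed to solve
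\begin{equation}\label{P}
(P):\quad\min\{f(x):x\in X\},\qquad f=\max\{f_1,\dots,f_N\},
\end{equation}
where $X$ is the unit ball of $\RR^m$ and $f$ is convex. The \emph{pieces}
$f_i$ are $1$-Lipschitz $\C^2$ functions with $K$-Lipschitz gradients. They
form a lower-$\C^2$ representation of $f$, and they need not be convex.

Bauschke, Hare and Moursi \cite{BHM} used the values of such a representation
to make the CoMirror algorithm of \cite{BBGT} derivative-free. Their method
selects an active piece, interpolates it linearly, and takes a mirror step.
After $n$ iterations the error is $O(1/\sqrt n)$. With a finite
representation, an iteration spends $N$ values on finding the active piece and
$m$ values on interpolating it. If the sampling radius is small enough, then
accuracy $\eps$ costs $O((N+m)/\eps^2)$ values, with a constant independent of
$K$. We ask whether both expenses must be paid $\eps^{-2}$ times.

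Table~\ref{tab} gives our answers. Its first row is a case of a general result:
every randomized method needs
\begin{equation}\label{e:intro}
\Omega\Big(N\min\big\{\eps^{-2},\,1+\sqrt{K/\eps}\,\big\}+m\eps^{-2}\Big)
\end{equation}
values in the range of parameters stated in the caption. In that range, no
guarantee that is independent of $K$ can improve on the CoMirror algorithm by
more than a constant factor.

\begin{table}[ht]
\centering
\caption{Number of values $f_i(x)$ needed for accuracy $\eps$, when $\eps$ is
small, $N\ge\eps^{-2}$ and $m\ge\eps^{-6}\ln N$. Constants are omitted. The
first upper bound is that of the CoMirror algorithm.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline\hline
Pieces & Methods & Lower bound & Upper bound\\
\hline
$K\ge\eps^{-3}$ & either kind & $(N+m)\eps^{-2}$ & $(N+m)\eps^{-2}$\\
affine & deterministic & $N\eps^{-1}+m\eps^{-2}$
 & $N\eps^{-1}\sqrt{\ln N}+m\eps^{-2}$\\
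affine & randomized & $N+m\eps^{-2}$
 & $N\eps^{-1/2}\ln^3N+m\eps^{-2}\ln(1/\eps)$\\
\hline
\end{tabular}
\end{table}

The closest earlier work treats \emph{convex} pieces whose values and gradients
can both be queried. Carmon, Jambulapati, Jin and Sidford \cite{CJJS21} proved
that the term proportional to $N$ is then at least of order $N\eps^{-2/3}$ for
Lipschitz pieces. Asi et al.\ \cite{ACJJS} attained
$N\eps^{-2/3}+\eps^{-2}$ queries, up to logarithms. For affine pieces a
gradient costs $m$ values, so their method uses about
$N\eps^{-2/3}+m\eps^{-2}$ values.

Other black boxes have also been studied. For affine pieces, Clarkson, Hazan
and Woodruff \cite{CHW} count single coefficients, and Kornowski and Shamir
\cite{KS} count matrix--vector products. When only the value of $f$ is
returned, nearly optimal lower bounds were recently found by Kerger
\cite{Kerger} and by Zhang, Zhang, Qi and Lin \cite{ZZQL}. These models do not
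charge for evaluating one chosen piece at one chosen point.

Our results depart from this literature in two directions. First,
\eqref{e:intro} shows that convexity of the maximum cannot replace convexity of
the pieces: the exponent $2/3$ rises to $2$. The first term of \eqref{e:intro}
remains valid when gradients are supplied, and it is then sharp up to a
logarithm for every $K$. Second, for affine pieces we lower the randomized
exponent from $2/3$ to at most $1/2$, and we prove that the deterministic
exponent is exactly $1$. We are not aware of earlier proofs of these facts.

Section~\ref{s:aux} collects the inequalities we use. Section~\ref{s:model}
fixes the model and counts the evaluations of the CoMirror algorithm. The lower
bounds are proved in Section~\ref{s:lower}, and the two algorithms for affine
pieces are analyzed in Section~\ref{s:alg}. Section~\ref{s:conc} lists the
cases that remain open.

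\section{Auxiliary Results}\label{s:aux}

The Euclidean norm is written $\norm{\cdot}$, and $P_S$ is the projector onto a
closed convex set $S$. Throughout,
\[
X=\{x\in\RR^m:\norm x\le1\},\qquad O=\{x\in\RR^m:\norm x<2\},\qquad
N\ge2,\qquad 0<\eps\le\tfrac12 .
\]
The letters $c$ and $C$, with or without subscripts, denote positive absolute
constants. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute too.

\subsection*{Proximal Steps}

Let $\|\cdot\|$ be a norm induced by an inner product, with dual norm
$\|\cdot\|_*$. Let $D$ be closed and convex, and let $\psi$ be convex. If $x$
minimizes $\psi+\frac\beta2\|\cdot-w\|^2$ over $D$, then strong convexity gives
\begin{equation}\label{e:prox}
\psi(v)+\tfrac\beta2\|v-w\|^2\ge
\psi(x)+\tfrac\beta2\|x-w\|^2+\tfrac\beta2\|v-x\|^2\qquad(v\in D).
\end{equation}

\begin{lem}\label{l:regret}
Suppose that $z_1=0\in D$ and that
\begin{equation}\label{e:step}
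z_{t+1}=\amin_{z\in D}\Big\{\innp{G_t,z}+\tfrac{\sqrt T}{2}\|z-z_t\|^2\Big\}
\qquad(1\le t\le T).
\end{equation}
Then, for all $v\in D$,
\[
\sum_{t=1}^T\innp{G_t,z_t-v}\le\frac{\sqrt T}2\|v\|^2
+\frac1{2\sqrt T}\sum_{t=1}^T\|G_t\|_*^2 .
\]
\end{lem}

\begin{proof}
Apply \eqref{e:prox} to each step, use
$\innp{G_t,z_t-z_{t+1}}-\frac{\sqrt T}2\|z_{t+1}-z_t\|^2
\le\|G_t\|_*^2/(2\sqrt T)$, and sum over $t$.
\end{proof}

\subsection*{The Log-Sum-Exp Function}

For $\eta>0$ and $z\in\RR^N$, set
$\Phi_\eta(z)=\eta^{-1}\ln\sum_ie^{\eta z_i}$. This function is convex, and its
gradient is the probability vector proportional to $(e^{\eta z_i})_i$. Moreover,
\begin{gather}
\max_iz_i\le\Phi_\eta(z)\le\max_iz_i+\eta^{-1}\ln N,\label{e:lse1}\\
\Phi_\eta(z+v)\le\Phi_\eta(z)+\innp{\nabla\Phi_\eta(z),v}
+\tfrac\eta2\max_iv_i^2.\label{e:lse2}
\end{gather}
The last inequality holds because the second derivative along $v$ is $\eta$
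times a variance of the numbers $v_i$.

\subsection*{Two Concentration Bounds}

\begin{lem}\label{l:sphere}{\rm\cite[Lemma~2.2]{Ball}}
Let $u$ be uniform on the unit sphere of an $n$-dimensional subspace of
$\RR^m$, and let $\norm x\le1$. Then
$\PP(\norm{\innp{u,x}}\ge t)\le2e^{-nt^2/2}$ for $t>0$.
\end{lem}

The next lemma is Bernstein's inequality \cite[Section~2.8]{Ver} for products
of two Gaussian variables.

\begin{lem}\label{l:sketch}
Let $s_1,\dots,s_p$ be independent standard Gaussian vectors, and set
$\Gamma=\frac1p\sum_ls_ls_l^{\top}$. For fixed $a,y\in\RR^m$ and $0<t\le1$,
\[
\PP\big(\norm{\innp{a,\Gamma y}-\innp{a,y}}>t\norm a\norm y\big)\le2e^{-cpt^2}.
\]
\end{lem}

\section{Evaluation Model and Assumptions}\label{s:model}

An \emph{instance} of $(P)$ is a tuple $(f_1,\dots,f_N)$ with the following
properties.
\begin{description}
\item[A1] Each $f_i\colon O\to\RR$ is $\C^2$ and $1$-Lipschitz, and
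$\nabla f_i$ is $K$-Lipschitz.
\item[A2] The function $f=\max_if_i$ is convex on $O$.
\end{description}
The case $K=0$ is that of affine pieces. We write $\fopt$ for the optimal value
and $\xopt$ for a minimizer. The lower bounds use one more assumption.
\begin{description}
\item[A3] $N\ge\eps^{-2}$, $m\ge\eps^{-6}\ln N$, and $\eps\le\eps_0$ for a
sufficiently small absolute constant $\eps_0$.
\end{description}

\begin{defn}
A \emph{query} is a pair $(i,x)$ with $1\le i\le N$ and $x\in O$. Its answer is
the exact value $f_i(x)$. A \emph{method} knows $m,N,K,\eps$. It chooses its
queries and its output $\hat x\in X$ as Borel functions of the earlier answers
and, if it is randomized, of a random seed. We let $\Qd(K)$ be the least
worst-case number of queries with which a deterministic method achieves
$f(\hat x)-\fopt\le\eps$ on every instance. We define $\Qr(K)$ in the same way
for randomized methods that succeed with probability at least $2/3$ on every
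instance.
\end{defn}

Both quantities are nondecreasing in $K$, and $\Qr(K)\le\Qd(K)$. The following
bound is essentially \cite[Theorem~4.3]{BHM}. We include a proof for the
Euclidean version with constant steps.

\begin{lem}\label{l:comirror}
For every $K\ge0$ we have $\Qd(K)\le(N+m)\lceil25\eps^{-2}\rceil$.
\end{lem}

\begin{proof}
Run \eqref{e:step} with $D=X$, the Euclidean norm and
$T=\lceil25\eps^{-2}\rceil$. At $z_t$, evaluate all pieces and select an active
piece $f_i$. Let $G_t$ be its forward difference gradient with step
$\Delta=\eps/(2+2K\sqrt m)$. Then
$\norm{G_t-\nabla f_i(z_t)}\le K\sqrt m\Delta/2\le\eps/4$, so $\norm{G_t}\le2$.
Since $f$ is convex and $f\ge f_i$ with equality at $z_t$, we have
$\nabla f_i(z_t)\in\partial f(z_t)$. Hence
$f(z_t)-\fopt\le\innp{G_t,z_t-\xopt}+\eps/2$. By Lemma~\ref{l:regret}, the best
iterate has error at most $5/(2\sqrt T)+\eps/2\le\eps$.
\end{proof}

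\begin{rem}
The problem in \cite{BHM} also has a convex constraint $g\le0$. Our lower bounds
apply to it by taking $g\equiv-1$. The algorithms of Section~\ref{s:alg} are
stated for $(P)$ only.
\end{rem}

\section{Lower Bounds}\label{s:lower}

\subsection{The Cost of Interpolation}

We begin with the term that involves $m$. The proof follows the posterior mean
of a sum of random slopes, an idea used in \cite{ZZQL} for a different oracle.

\begin{lem}\label{l:dim}
Suppose that {\bf A3} holds. Then $\Qr(0)\ge N/6$ and
$\Qr(0)\ge cm\eps^{-2}$.
\end{lem}

\begin{proof}
In both parts the instance is random, so we may fix the seed of the method. Let
$Q$ be its number of queries.

Let one uniformly chosen piece be $x\mapsto\pm x_1$, with a random sign, and let
all others equal $-1$. If every answer is $-1$, the method visits a fixed set of
at most $Q$ indices, and its output is correct for at most one sign. It thus
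succeeds with probability at most $Q/N+1/2$. This gives the first claim.

For the second, put $k=\lfloor1/(64\eps^2)\rfloor$ and suppose that
$Q\le mk/80$. Let $f_i=\innp{a_i,\cdot}$ for $i\le k$, where the $a_i$ are
independent centred Gaussian vectors with covariance $\mathrm{Id}/(4m)$. Let
the remaining pieces equal $-1$. The Gram matrix $G$ of the $a_i$ satisfies
$\EE\|4G-\mathrm{Id}\|_F^2=k(k+1)/m$. By {\bf A3} and Markov's inequality, its
eigenvalues lie in $[\frac1{16},\frac7{16}]$ with probability at least $9/10$.
On that event {\bf A1} holds, and the equations
$\innp{a_i,x}=-1/(4\sqrt k)$, $i\le k$, have a solution in $X$. Thus
$\fopt\le-1/(4\sqrt k)$.

Let $S_i$ be the span of the points at which piece $i$ has been queried. Given
the history, the vectors $a_i-P_{S_i}a_i$ are independent centred Gaussians with
covariances $P_{S_i^\perp}/(4m)$. This follows by induction, since a query
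reveals at most one more orthonormal coordinate of one $a_i$. Consequently
$M=\sum_{i\le k}P_{S_i}a_i$ is a martingale, and $\EE\norm M^2\le Q/(4m)$ at the
end of the run. It follows that
\[
\EE\Big\langle\sum_{i\le k}a_i,\hat x\Big\rangle^2\le\frac{Q+k}{4m}
\le\frac k{160}.
\]
Since $f(\hat x)\ge\frac1k\innp{\sum_ia_i,\hat x}$, the probability that
$f(\hat x)\le-1/(8\sqrt k)$ is at most $2/5$. So with probability at least
$1/2$ the instance is admissible and the error exceeds
$1/(8\sqrt k)\ge\eps$. For a successful method this probability is at most
$1/3$.
\end{proof}

\subsection{The Cost of Finding an Active Piece}

Our hard objective is the classical polyhedral function of \cite{Nem94}, placed
in a random frame. As in \cite{CJJS21}, the informative pieces receive random
indices. The new ingredient is the representation. Most pieces equal a
nonconvex function $d$ that stays just below the objective and ignores all
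small coordinates. An informative piece differs from $d$ only where it is
almost active.

Fix an integer $k\ge1$ and $\delta>0$. For $y\in\RR^k$ put
\[
\ell_j(y)=y_j-10j\delta,\qquad h=\max_{1\le j\le k}\ell_j,\qquad
y^{[j]}=(y_1,\dots,y_j,0,\dots,0).
\]

\begin{lem}\label{l:rep}
There are $\C^\infty$ functions $d,\varphi_1,\dots,\varphi_k$ on $\RR^k$ with
the following properties.
\begin{enumerate}[\rm(i)]
\item Their gradients have norm at most $C_0$, and their Hessians have spectral
norm at most $C_0/\delta$.
\item $d\le h$ and $\max_j\varphi_j=h$.
\item Let $0\le j\le k$, and suppose that $\norm{y_l}<\delta$ for all $l>j$.
Then $d(y)=d(y^{[j]})$ and
\[
\varphi_l(y)=
\begin{cases}
\varphi_l(y^{[j]}),&\text{if }l\le j;\\
\varphi_l(y^{[j+1]}),&\text{if }l=j+1;\\
d(y^{[j]}),&\text{if }l\ge j+2.
\end{cases}
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix a $\C^\infty$ function $\chi\colon\RR\to[0,1]$ that equals $0$ on
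$(-\infty,1]$ and $1$ on $[2,\infty)$. Set $\rho(t)=t\chi(t/\delta)$ and
$\theta(t)=\rho(t)-\rho(-t)$. Then $\theta$ vanishes on $[-\delta,\delta]$, and
$\norm{\theta(t)-t}\le2\delta$. The first derivatives of $\rho$ and $\theta$ are
bounded by $C$, and the second derivatives by $C/\delta$.

The Moreau envelope of $z\mapsto\max_jz_j$ with parameter $\delta$ is
$1$-Lipschitz, has a $\delta^{-1}$-Lipschitz gradient, and is within $\delta/2$
of the maximum. Convolve it with a smooth probability density supported in the
ball of radius $\delta/2$. The result $S$ is $\C^\infty$, has the same two
Lipschitz bounds, and satisfies $\norm{S(z)-\max_jz_j}\le\delta$. Define
\[
d(y)=S\big((\theta(y_j)-10j\delta)_{j=1}^k\big)-5\delta,\qquad
\varphi_j=d+\rho(\ell_j-d).
\]
Then
\begin{equation}\label{e:sandwich}
h-8\delta\le d\le h-2\delta .
\end{equation}

(i): With $\Theta=\operatorname{diag}(\theta'(y_j))$, we have
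$\nabla d=\Theta\nabla S$ and
$\nabla^2d=\Theta\nabla^2S\,\Theta+\operatorname{diag}(\theta''(y_j)\partial_jS)$.
This bounds the derivatives of $d$ independently of $k$. The chain rule then
gives the bounds for $\varphi_j$.

(ii): Since $\rho(t)\le\max\{t,0\}$, we have
$\varphi_j\le\max\{d,\ell_j\}\le h$. Where $\ell_j=h$, \eqref{e:sandwich} gives
$\ell_j-d\ge2\delta$, so that $\varphi_j=\ell_j=h$.

(iii): As $\theta(y_l)=0$ for $l>j$, the value of $d$ is unchanged when any of
these coordinates is replaced by $0$. This proves everything except the case
$l\ge j+2$. In that case
$\ell_l(y)\le\ell_{j+1}(y)-8\delta\le h(y)-8\delta\le d(y)$, and therefore
$\varphi_l(y)=d(y)$.
\end{proof}

\begin{thm}\label{t:curved}
Suppose that {\bf A3} holds. Then, for every $K\ge0$,
\[
\Qr(K)\ge c\Big(N\min\big\{\eps^{-2},1+\sqrt{K/\eps}\,\big\}+m\eps^{-2}\Big).
\]
The term containing $N$ remains a lower bound if a query $(i,x)$ also returns
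the gradient and the Hessian of $f_i$ at $x$.
\end{thm}

\begin{proof}
Put $k=\lfloor c_1\min\{\eps^{-2},\sqrt{K/\eps}\}\rfloor$, where $c_1$ is small.
The bound $N/6$ in Lemma~\ref{l:dim} holds, with the same proof, when
derivatives are returned. In view of that lemma, it suffices to assume
$k\ge1$ and to show that $Q\le Nk/16$ queries are not enough. Note that
$k\le N/2$ and $k\le m/2$.

\emph{The instance.} Take $\delta=1/(22k^{3/2})$ and $\alpha=3\eps\sqrt k$. Let
$u_1,\dots,u_k$ be a uniformly random orthonormal family in $\RR^m$, and put
$y(x)=(\innp{u_j,x})_{j=1}^k$. Independently, choose distinct indices
$i_1,\dots,i_k$ uniformly at random. Define
\[
f_{i_j}(x)=\alpha\varphi_j(y(x))\quad(1\le j\le k),\qquad
f_i(x)=\alpha d(y(x))\quad\text{for all other }i.
\]
For small $c_1$ we have $\alpha C_0\le1$ and
$\alpha C_0/\delta=66C_0\eps k^2\le K$, so {\bf A1} holds. By
Lemma~\ref{l:rep}(ii), $f(x)=\alpha h(y(x))$, so {\bf A2} holds. The point
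$-k^{-1/2}\sum_ju_j$ shows that $\fopt\le-\alpha/\sqrt k$. If
$\norm{\innp{u_k,\hat x}}<\delta$, then
$f(\hat x)\ge-11\alpha k\delta=-\alpha/(2\sqrt k)$. Thus
\begin{equation}\label{e:fail}
\norm{\innp{u_k,\hat x}}<\delta\quad\Longrightarrow\quad f(\hat x)-\fopt>\eps.
\end{equation}

\emph{A simulated run.} Fix the seed of the method. We run it against a
simulator that keeps a \emph{level} $j$, initially $0$. A query $(i,x)$ is
answered from
\begin{itemize}
\item the function $\alpha\varphi_l(y(\cdot)^{[j]})$, if $i=i_l$ with $l\le j$;
\item the function $\alpha\varphi_{j+1}(y(\cdot)^{[j+1]})$, if $i=i_{j+1}$, and
the level then becomes $j+1$;
\item the function $\alpha d(y(\cdot)^{[j]})$, in all other cases.
\end{itemize}
Let $E$ be the event that every query point and the output $x$ satisfy
$\norm{\innp{u_l,x}}<\delta$ for all $l>j$, where $j$ is the level at which $x$
is chosen. The hypothesis of Lemma~\ref{l:rep}(iii) defines an open set. Hence
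on $E$ the simulated answers, derivatives included, are the true ones.

Consider the event that the $t$-th point is chosen at level $j$. Both this event
and the point are determined by the indices and by $u_1,\dots,u_j$. Given these
data, each $u_l$ with $l>j$ is uniform on the unit sphere of a subspace of
dimension at least $m/2$. The points have norm less than $2$, so
Lemma~\ref{l:sphere} gives
\[
\PP(E^c)\le2k(Q+1)e^{-m\delta^2/16}\le\tfrac1{10}.
\]
Here we used $m\delta^2\ge(\ln N)/(484c_1^3)$, which follows from {\bf A3}.

\emph{The speed of the simulated run.} Call a level $j<k$ \emph{short} if it is
reached and then left within $N/8$ queries. Condition on the frame and on
$i_1,\dots,i_j$. The answers given below level $j$ do not depend on $i_{j+1}$.
Neither do those given at level $j$, until $i_{j+1}$ is queried. At level $j$
the method therefore follows a fixed list of indices until it meets $i_{j+1}$,
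which is uniform among at least $N/2$ indices. So each level is short with
probability at most $1/4$.

To reach level $k$ within $Nk/16$ queries, at least $k/2$ levels must be short.
By Markov's inequality this has probability at most $1/2$. Consequently, with
probability at least $2/5$, the event $E$ occurs and the final level is less
than $k$. By \eqref{e:fail} the method then fails. Averaging over the seed, we
find an instance on which it fails with probability at least $2/5>1/3$.
\end{proof}

\begin{cor}\label{c:opt}
Suppose that {\bf A3} holds and that $K\ge\eps^{-3}$. Then $\Qd(K)$ and $\Qr(K)$
are both of exact order $(N+m)/\eps^2$.
\end{cor}

\begin{proof}
Combine Lemma~\ref{l:comirror} and Theorem~\ref{t:curved}.
\end{proof}

\begin{rem}\label{r:grad}
When gradients are returned, the first term in Theorem~\ref{t:curved} is sharp up
to a factor $O(\ln(1/\eps))$. Indeed, $N$ queries suffice if $K=0$, and
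$O(N\eps^{-2})$ always suffice. So let $0<K\le\eps^{-3}$, and put $\beta=7K$.

For $z\in X$, let $p$ minimize $f+\frac\beta2\norm{\cdot-z}^2$ over $X$. Given
$x\in X$, linearize all pieces at $x$, and let $x^+$ solve the same problem with
these linearizations. This changes the objective at $v$ by at most
$\frac K2\norm{v-x}^2$. Adding two instances of \eqref{e:prox} yields
\[
\beta\norm{x^+-p}^2\le\tfrac K2\big(\norm{x^+-x}^2+\norm{p-x}^2\big)
\le K\norm{x^+-p}^2+\tfrac{3K}2\norm{x-p}^2,
\]
so $\norm{x^+-p}\le\frac12\norm{x-p}$. Thus $O(N\ln(1/\eps))$ queries give both
$p$ and the gradient $\beta(z-p)$ of the Moreau envelope to within $\eps$.

On the unit ball, $n$ accelerated steps on a convex function with
$\beta$-Lipschitz gradient, with gradient errors at most $\eps$, leave an error
$O(\beta/n^2+\eps)$ \cite{dA}. Apply this to the envelope with
$n=\lceil\sqrt{K/\eps}\,\rceil$, and output the approximate proximal point of
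the resulting point. The error is $O(\eps)$, and rescaling $\eps$ proves the
claim.
\end{rem}

\subsection{Affine Pieces and Deterministic Methods}

Woodworth and Srebro \cite{WS} proved a deterministic lower bound for finite sums
by giving each link of a chain to the components that were not queried recently.
We use the same schedule. Our pieces must be affine, however, and the number of
queries may far exceed $m$. So we cannot choose new directions orthogonal to all
past queries, and we correct each piece separately instead.

\begin{thm}\label{t:detlower}
Suppose that {\bf A3} holds. Then $\Qd(0)\ge c(N\eps^{-1}+m\eps^{-2})$.
\end{thm}

\begin{proof}
Put $k=\lfloor1/(9\eps)\rfloor$, $s=1/(2\sqrt k)$ and $\zeta=1/(16k^{3/2})$. By
Lemma~\ref{l:dim}, it suffices to defeat a deterministic method that makes
$(k-1)\lfloor N/4\rfloor$ queries. Divide them into $k-1$ consecutive stages of
equal length. Let $S_i$ be the span of the points at which piece $i$ has been
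queried so far. Call $i$ \emph{light} if it has been queried at most $k$ times.

Choose a unit vector $u_1$. Initially, let $\lceil N/2\rceil$ pieces equal
$s(k^{-1/2}-\innp{u_1,\cdot})$, and let the others be $0$. Queries are answered
from the current pieces. At the end of stage $j$ we do two things.

First, we choose a unit vector $u_{j+1}$, orthogonal to $u_1,\dots,u_j$, with
\begin{equation}\label{e:light}
\norm{P_{S_i}u_{j+1}}\le\zeta\qquad\text{for every light }i.
\end{equation}
If $j=k-1$, then the output $\hat x$ is already determined, and we also require
$u_k\perp\hat x$. For \eqref{e:light} it is enough to have
$\norm{\innp{u_{j+1},v}}\le1/(16k^2)$ for the at most $Nk$ vectors $v$ in
orthonormal bases of these $S_i$. By Lemma~\ref{l:sphere} and {\bf A3}, a
uniformly random choice fails with probability at most
$2Nk\exp(-(m-k)/(512k^4))<1$. So $u_{j+1}$ exists.

Second, we select $\lceil N/2\rceil$ light indices that were not queried in stage
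$j$. This is possible because at most $N/4$ indices were queried in that stage,
and fewer than $N/4$ are not light. To each selected piece we add
\begin{equation}\label{e:link}
s\innp{P_{S_i^\perp}(u_j-u_{j+1}),\cdot}.
\end{equation}
This function vanishes on $S_i$, so all earlier answers remain correct. The final
pieces $f_i$ therefore produce the same run.

For a selected $i$, the space $S_i$ has not changed since $u_j$ was chosen. Hence
$\norm{P_{S_i}u_j}\le\zeta$ as well; for $j=1$ this holds because $S_i=\{0\}$.
Let $\bar f_i$ be obtained from $f_i$ by omitting the projectors in
\eqref{e:link}. The two functions agree at $0$, and their slopes differ by at
most $2k\zeta s=1/(16k)$. The slope of $\bar f_i$ has coefficients in
$\{-s,0,s\}$ with respect to $u_1,\dots,u_k$, so its norm is at most $1/2$. Thus
{\bf A1} holds with $K=0$.

Every $\bar f_i$ vanishes at $k^{-1/2}\sum_ju_j$, whence $\fopt\le1/(16k)$. On
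the other hand, the links telescope:
\[
\frac1N\sum_i\bar f_i(\hat x)
=\frac{\lceil N/2\rceil}{N}\,s\big(k^{-1/2}-\innp{u_k,\hat x}\big)\ge\frac1{4k}.
\]
It follows that $f(\hat x)-\fopt\ge1/(4k)-2/(16k)=1/(8k)>\eps$.
\end{proof}

\section{Algorithms and Discussion}\label{s:alg}

In this section $f_i=\innp{a_i,\cdot}+b_i$ with $\norm{a_i}\le1$, and {\bf A3} is
not assumed. Both algorithms begin by querying every $b_i=f_i(0)$. After that, an
inner product $\innp{a_i,v}$ costs one query. To \emph{read} piece $i$ means to
find $a_i$ with $m$ queries.

\subsection{A Deterministic Algorithm}

The algorithm combines a proximal bundle method \cite{Kiwiel} with optimistic
exponential weights \cite{RS}. It keeps a set $I$ of pieces that have been read,
and the model $f_I=\max_{i\in I}f_i$. To avoid a full scan at each change of the
model, it predicts all pieces from estimated slopes $\hat a_i$. These are
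corrected by Broyden's update \cite{Broyden}.

\begin{framed}
\noindent\textbf{\underline{Algorithm 1}}
\begin{description}
\item[Initialization] Set $\eta=\sqrt{\ln N}$, $\beta=4\eta$,
$k=\lceil\beta/\eps\rceil$, $w_0=0$, and $\hat a_i=0$ for all $i$. Read one piece
that is active at $0$, and let $I$ consist of its index.
\item[General step] For $t=1,\dots,k$, let $\lambda^t$ be the probability vector
with
\[
\lambda^t_i\ \text{ proportional to }\
\exp\Big(\eta f_i(w_{t-1})+\eta\sum_{l=1}^{t-1}f_i(w_l)\Big).
\]
\begin{enumerate}[(a)]
\item Let $x$ minimize $f_I+\frac\beta2\norm{\cdot-w_{t-1}}^2$ over $X$. Set
\[
y=x-w_{t-1},\qquad\sigma=\eps+\tfrac\beta{24}\norm y^2,\qquad
p_i=f_i(w_{t-1})+\innp{\hat a_i,y}.
\]
To \emph{probe} $i$ means to query $f_i(x)$, set $e_i=f_i(x)-p_i$ and, if
$y\ne0$, add $e_iy/\norm y^2$ to $\hat a_i$.
\item If some $i$ has $p_i>f_I(x)+2\sigma$, probe one such $i$. If
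$f_i(x)>f_I(x)+\sigma$, read it and add it to $I$. After the probe, return to
(a) in either case.
\item If there is no such $i$, probe all indices in order of decreasing
$\lambda_i^t$. As soon as the first $n$ errors $e_i$ have sum greater than
$n\sigma$, for some $n$, abandon the scan and return to (a). If this never
happens, set $w_t=x$.
\end{enumerate}
\item[Output] $\hat x=\frac1k\sum_{t=1}^kw_t$.
\end{description}
\end{framed}

A completed scan supplies all the values $f_i(w_t)$ needed in later steps.

\begin{thm}\label{t:detupper}
Algorithm~1 terminates with $f(\hat x)-\fopt\le4\eps$, and
\[
\Qd(0)=O\big(N\eps^{-1}\sqrt{\ln N}+m\eps^{-2}\big).
\]
\end{thm}

\begin{proof}
\emph{Wasted probes.} Call a probe \emph{wasted} if it occurs in (b) without
enlarging $I$, or if it belongs to an abandoned scan. Since
$e_i=\innp{a_i-\hat a_i,y}$, a probe with $y\ne0$ decreases
$W=\sum_i\norm{a_i-\hat a_i}^2$ by exactly $e_i^2/\norm y^2$. A wasted probe in
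(b) has $e_i<-\sigma$. An abandoned scan of length $n$ has
$\sum e_i^2>n\sigma^2$, by the Cauchy--Schwarz inequality. In both cases
$y\ne0$, and $\sigma^2/\norm y^2\ge\beta\eps/6$. Initially $W\le N$, so at most
$6N/(\beta\eps)$ probes are wasted. As $I$ can grow only finitely often, the
algorithm terminates.

\emph{Accuracy.} Write $y_t=w_t-w_{t-1}$, and let $I_t$ be the set $I$ at the end
of step $t$. In the completed scan, all partial sums of $e_i-\sigma$ are
nonpositive, and the weights are nonincreasing. Summation by parts gives
$\sum_i\lambda_i^te_i\le\sigma$. Also $p_i\le f_{I_t}(w_t)+2\sigma$ for all $i$.
Therefore
\begin{equation}\label{e:accept}
\sum_i\lambda^t_if_i(w_t)\le f_{I_t}(w_t)+3\eps+\tfrac\beta8\norm{y_t}^2.
\end{equation}
Let $Z_t=(\sum_{l=1}^tf_i(w_l))_i$ and $Y_t=Z_{t-1}+(f_i(w_{t-1}))_i$, so that
$\lambda^t=\nabla\Phi_\eta(Y_t)$. Bound $\Phi_\eta(Z_t)$ from above by
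\eqref{e:lse2} at $Y_t$, and bound $\Phi_\eta(Z_{t-1})$ from below by the tangent
at $Y_t$. This gives
\begin{equation}\label{e:weights}
\Phi_\eta(Z_t)-\Phi_\eta(Z_{t-1})\le\sum_i\lambda_i^tf_i(w_t)
+\tfrac\beta8\norm{y_t}^2.
\end{equation}
Since $f_{I_t}\le f$, inequality \eqref{e:prox} yields
\begin{equation}\label{e:bundle}
f_{I_t}(w_t)\le\fopt+\tfrac\beta2
\big(\norm{\xopt-w_{t-1}}^2-\norm{\xopt-w_t}^2-\norm{y_t}^2\big).
\end{equation}
We have $\Phi_\eta(0)=\beta/4$ and $kf(\hat x)\le\Phi_\eta(Z_k)$. Summing
\eqref{e:accept}--\eqref{e:bundle} over $t$, we obtain
\[
k\big(f(\hat x)-\fopt\big)+\tfrac\beta4\sum_t\norm{y_t}^2\le\tfrac34\beta+3k\eps.
\]
As $\beta\le k\eps\le2\beta$, it follows that $f(\hat x)-\fopt\le4\eps$ and
$\sum_t\norm{y_t}^2\le27$.

\emph{Pieces read.} Let $\mu$ be the current minimum value in (a). It always lies
in $[f(0)-1,f(0)+1]$. Suppose that $i$ is added to $I$. At a point of $X$ at
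distance $r$ from $x$, the new objective is at least $\mu+\beta r^2/2$ by
\eqref{e:prox}. It is also at least $\mu+\eps-2r$, because $f_i-f_I$ is
$2$-Lipschitz. Comparing $r$ with $\eps/4$, we see that $\mu$ grows by at least
$\min\{\beta\eps^2/32,\eps/2\}$.

When the centre moves from $w_{t-1}$ to $w_t$, \eqref{e:prox} shows that for all
$v\in X$,
\[
f_{I_t}(v)+\tfrac\beta2\norm{v-w_t}^2
\ge\mu+\beta\norm{v-w_t}^2-\tfrac\beta2\norm{v-w_{t-1}}^2
\ge\mu-\beta\norm{y_t}^2 .
\]
So the decreases of $\mu$ total at most $27\beta$, and its increases total at
most $2+27\beta$. Hence $O(\eps^{-2}+\beta/\eps)$ pieces are read.

The completed scans cost $kN$ queries. Altogether the algorithm makes
$O((N+m)\beta/\eps+m/\eps^2)$ queries. Replacing $\eps$ by $\eps/4$ proves the
bound when $m\le N$. When $m>N$, it follows from Lemma~\ref{l:comirror}.
\end{proof}

\subsection{A Randomized Algorithm}

Set
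\[
k=\lceil100/\sqrt\eps\,\rceil,\quad q=k^{-3},\quad r=16\sqrt q,\quad T=k^6,\quad
J=k\lceil2\log_2k\rceil,\quad\eta=k^2\ln N .
\]
Let $F(x)=\Phi_\eta((f_i(x))_i)$, and let $\pi(x)$ be the probability vector
proportional to $(e^{\eta f_i(x)})_i$. Then $F$ is convex and $1$-Lipschitz,
$\nabla F(x)=\sum_i\pi_i(x)a_i$, and $f\le F\le f+k^{-2}$ by \eqref{e:lse1}.

Minimizing $F$ over small regions, with indices drawn from $\pi$ by rejection, is
the approach of \cite{CJJS21}, which builds on \cite{CJJJLST}. Random sketches
were combined with it in \cite{CJJS24}. Our regions are thin cylinders around a
growing subspace on which all pieces are known exactly. A single short sketch
then serves for the whole run. We first describe the algorithm as if samples from
$\pi(x)$ were available.

\begin{framed}
\noindent\textbf{\underline{Algorithm 2}}
\begin{description}
\item[Initialization] Set $x_0=0$ and $V_1=\{0\}$.
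\item[General step] For $j=1,\dots,J$, put $P=P_{V_j}$, $P'=\mathrm{Id}-P$, and
\[
D=\{x:\norm{Px}\le1,\ \norm{P'x}\le r\},\qquad
\|x\|^2=\norm{Px}^2+q^{-1}\norm{P'x}^2.
\]
\begin{enumerate}[(a)]
\item Generate $z_1=0,z_2,\dots,z_T$ by \eqref{e:step}, with
$G_t=Pa_i+q^{-1}\xi P'a_i$. Here $i$ is drawn from $\pi(z_t)$, and $\xi$ is an
independent Bernoulli variable with mean $q$.
\item Set $x_j=P_X\bar z$, where $\bar z=\frac1T\sum_tz_t$.
\item Draw $k^3$ fresh independent pairs $(t,i)$, with $t$ uniform in
$\{1,\dots,T\}$ and $i$ drawn from $\pi(z_t)$. Let $\hat g_j$ be the average of
the vectors $P'a_i$.
\item Set $V_{j+1}=V_j+\operatorname{span}\{x_j,\hat g_j\}$, and query all pieces
along the new directions.
\end{enumerate}
\item[Output] $x_J$.
\end{description}
\end{framed}

By (d), the vectors $Pa_i$ are always known. A piece has to be read only in (c),
and in (a) when $\xi=1$.

\begin{lem}\label{l:ideal}
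The output of Algorithm~2 satisfies $\EE f(x_J)-\fopt\le756k^{-2}$.
\end{lem}

\begin{proof}
Let $x^*$ minimize $F$ over $X$, and put $\delta_j=F(x_j)-F(x^*)\ge0$.

\emph{One step.} Condition on the history before step $j$. Define
\[
\ell(x)=\frac1T\sum_t\big(F(z_t)+\innp{\nabla F(z_t),x-z_t}\big),\qquad
\nu=\max_{x\in D}\frac1T\sum_t\innp{\nabla F(z_t),z_t-x}.
\]
By convexity $\ell\le F$, and the choice $x=\bar z$ shows that $\nu\ge0$.

On $D$ we have $\|x\|^2\le257$. The dual norm is given by
$\|G\|_*^2=\norm{PG}^2+q\norm{P'G}^2$, so $\EE\|G_t\|_*^2\le1$. The vectors
$G_t-\nabla F(z_t)$ are martingale differences. Their inner products with $z_t$
thus have mean zero, and their sum has expected dual norm at most $\sqrt T$.
Lemma~\ref{l:regret} now gives
\[
\EE\nu\le\big(\tfrac{257}2+\tfrac12+\sqrt{257}\big)/\sqrt T\le146q.
\]
Since $\norm{\bar z}\le1+r^2/2=1+128q$, we have
$F(x_j)\le\frac1T\sum_tF(z_t)+128q$. With $\nu_j=\nu+128q$, it follows that
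\[
F(x_j)\le\ell(x)+\nu_j\quad\text{for all }x\in D,\qquad
\nu_j\ge0,\qquad\EE\nu_j\le300q .
\]
Put $g_j=P'\nabla\ell$, and recall that $x_{j-1}\in V_j\cap X$. Apply the last
inequality at $x=x_{j-1}-rg_j/\norm{g_j}$ (at $x_{j-1}$ if $g_j=0$), and at
$x=Px^*$. We obtain
\begin{equation}\label{e:two}
\delta_j+r\norm{g_j}\le\delta_{j-1}+\nu_j,\qquad
\delta_j\le\nu_j-\innp{g_j,x^*}.
\end{equation}
Given everything that precedes (c), the vector $\hat g_j$ has mean $g_j$, and
$\EE\norm{\hat g_j-g_j}^2\le q$. Moreover $\hat g_j\in V_{j+1}\cap V_j^\perp$, so
the vectors $\hat g_j$ are pairwise orthogonal.

\emph{A block of $k$ steps.} Condition on the history before the block, and
number its steps $1,\dots,k$. Put
\[
H=\sum_{j=1}^k\nu_j,\qquad\Lambda=\delta_0+300k^{-2},\qquad
\gamma=\tfrac14\Lambda\sqrt k,\qquad A=\{j:\norm{g_j}\le\gamma\}.
\]
The first inequality in \eqref{e:two} gives $r\sum_j\norm{g_j}\le\delta_0+H$.
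Since $\EE H\le300k^{-2}$, the expected number of steps outside $A$ is at most
$\Lambda/(r\gamma)=k/4$. From \eqref{e:two} we also get $\delta_k\le H+\delta_0$,
and $\delta_k\le H-\innp{g_j,x^*}$ for every $j$. Use the former for $j\notin A$
and the latter for $j\in A$:
\begin{equation}\label{e:block}
k\delta_k\le kH+(k-\#A)\delta_0+\Big|\sum_{j\in A}g_j\Big|.
\end{equation}
Whether $j\in A$ is decided before $\hat g_j$ is drawn. Orthogonality and the
martingale property give, respectively,
\[
\EE\Big|\sum_{j\in A}\hat g_j\Big|^2\le k(\gamma^2+q),\qquad
\EE\Big|\sum_{j\in A}(\hat g_j-g_j)\Big|^2\le kq.
\]
The last term of \eqref{e:block} therefore has mean at most
$\gamma\sqrt k+2\sqrt{kq}=k\Lambda/4+2/k$. Hence
$\EE\delta_k\le\frac12\delta_0+377k^{-2}$.

The initial gap is at most $1$, and there are $\lceil2\log_2k\rceil$ blocks. So
$\EE\delta_J\le755k^{-2}$, and the claim follows from $f\le F\le f+k^{-2}$.
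\end{proof}

\begin{thm}\label{t:randupper}
Suppose that $m\ge\eps^{-3/2}$. Then
\[
\Qr(0)=O\big(N\eps^{-1/2}\ln^3(N/\eps)+m\eps^{-2}\ln(1/\eps)\big).
\]
\end{thm}

\begin{proof}
It remains to produce the samples. Draw $\Gamma$ as in Lemma~\ref{l:sketch}, with
$p=\lceil Ck\ln^2N\,\ln(Nk)\rceil$, and query all the numbers $\innp{a_i,s_l}$.
For $z\in D\subseteq O$, the estimates
\[
\tilde f_i(z)=b_i+\innp{a_i,Pz}+\innp{a_i,\Gamma P'z}
\]
then need no further queries. Call $z$ \emph{good} in the current step if
$\norm{\tilde f_i(z)-f_i(z)}\le1/\eta$ for all $i$.

To sample at $z$, propose $i$ with probability proportional to
$e^{\eta\tilde f_i(z)}$ and query $f_i(z)$. Accept with probability
$\min\{1,\exp(\eta f_i(z)-\eta\tilde f_i(z)-1)\}$, and otherwise repeat. If $z$ is
good, the accepted index has law exactly $\pi(z)$, and the expected number of
trials is at most $e^2$.

For the analysis, consider the process that uses this sampler at good points and
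a free exact sampler at all other points. For every value of $\Gamma$, its
subspaces and iterates have the law prescribed by Algorithm~2. They are therefore
independent of $\Gamma$. Apply Lemma~\ref{l:sketch} with
$t=1/(\eta r)=1/(16\sqrt k\ln N)$, and take a union bound over the $N$ pieces and
the $JT$ points. For large $C$, all points are good with probability at least
$9/10$. In that case the free sampler is never used.

The expected number of queries in this process is at most
\[
\bar Q=N(1+p+2J)+J(qT+k^3)m+e^2J(T+k^3)
=O\big(Nk\ln^3(Nk)+(mk^4+k^7)\ln k\big).
\]
The actual method always uses rejection, and it gives up after $10\bar Q$ queries.
By Lemma~\ref{l:ideal} and two applications of Markov's inequality, it fails with
probability at most $\frac1{10}+\frac1{10}+756/(k^2\eps)<\frac13$. Finally,
$k^3=O(m)$ gives the stated bound.
\end{proof}

\begin{rem}
Theorems~\ref{t:detlower} and~\ref{t:randupper} separate deterministic from
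randomized methods by a power of $1/\eps$. For example, let
$m=\lceil\eps^{-7}\rceil$ and $N=\lceil\eps^{-9}\rceil$, so that {\bf A3} holds
for small $\eps$. The CoMirror count is then of order $\eps^{-11}$. For affine
pieces, and up to logarithms, the deterministic complexity is $\eps^{-10}$ and the
randomized complexity is at most $\eps^{-19/2}$.
\end{rem}

\section{Conclusion}\label{s:conc}

Under {\bf A3}, the $m/\eps^2$ values that the derivative-free CoMirror algorithm
spends on interpolation cannot be reduced by more than a constant factor. The same
is true of the $N/\eps^2$ values spent on finding active pieces, provided that
$K\ge\eps^{-3}$. For affine pieces, the second expense falls to about $N/\eps$ for
the best deterministic method, and to at most about $N/\sqrt\eps$ with
randomization.

Three questions are left open. For $0<K<\eps^{-3}$, our bounds for function values
do not match in general. For affine pieces and $N$ much larger than
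$m\eps^{-3/2}$, we know only that the randomized complexity lies between $N$ and
$N/\sqrt\eps$, up to logarithms. Finally, we have not determined the smallest
dimension in which the lower bounds hold.

\begin{thebibliography}{99}

\bibitem{ACJJS} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford.
Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021.

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In
\emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem{BHM} H.~H. Bauschke, W.~L. Hare and W.~M. Moursi. A derivative-free
CoMirror algorithm. arXiv preprint, October 2012.

\bibitem{BBGT} A.~Beck, A.~Ben-Tal, N.~Guttmann-Beck and L.~Tetruashvili. The
CoMirror algorithm for solving nonsmooth constrained convex problems.
\emph{Oper. Res. Lett.} 38, 2010.

\bibitem{Broyden} C.~G. Broyden. A class of methods for solving nonlinear
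simultaneous equations. \emph{Math. Comp.} 19, 1965.

\bibitem{CJJJLST} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee,
A.~Sidford and K.~Tian. Acceleration with a ball optimization oracle. In
\emph{NeurIPS}, 2020.

\bibitem{CJJS21} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. Thinking inside
the ball: near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.

\bibitem{CJJS24} Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. A whole new ball
game: a primal accelerated method for matrix games and minimizing the maximum of
smooth functions. In \emph{SODA}, 2024.

\bibitem{CHW} K.~L. Clarkson, E.~Hazan and D.~P. Woodruff. Sublinear optimization
for machine learning. \emph{J. ACM} 59, 2012.

\bibitem{dA} A.~d'Aspremont. Smooth optimization with approximate gradient.
\emph{SIAM J. Optim.} 19, 2008.

\bibitem{Kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free
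convex optimization: a near-quadratic lower bound from exact function values.
arXiv:2607.13335, 2026.

\bibitem{Kiwiel} K.~C. Kiwiel. Efficiency of proximal bundle methods.
\emph{J. Optim. Theory Appl.} 104, 2000.

\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based
matrix games: linear separability and Nash equilibria. In \emph{COLT}, 2025.

\bibitem{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex
optimization. \emph{J. Complexity} 10, 1994.

\bibitem{RS} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with
predictable sequences. In \emph{NeurIPS}, 2013.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing
composite objectives. In \emph{NeurIPS}, 2016.

\bibitem{ZZQL} H.~Zhang, C.~Zhang, Z.~Qi and Z.~Lin. Near-optimal lower bounds for
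randomized algorithms in exact value zeroth-order convex optimization.
arXiv:2607.16558, 2026.

\end{thebibliography}

\end{document}
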